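# How Many Examples Identify the Sufficient Statistic in In-Context Learning of Exponential-Family Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when prediction from short contexts determines the sufficient statistic $T\in\mathbb R^d$ of exponential-family classification tasks. The statistic, base density and prior are unknown. We assume independent class parameters, a continuous statistic on a path-connected input space, and mild nondegeneracy and integrability conditions. The learner applies a head to the sum of the encoded query and examples. For a continuous encoder of width $m$, we show that with $d+m$ examples per class, Bayes-optimal prediction forces $T$ to be an affine function of the features. At width $d$, the count $2d$ cannot be lowered.

Our main result treats one example per class. If the range of $T$ has interior, a Bayes-optimal learner with width $d$ and a smooth head recovers $T$, unless the task posterior has a conditional factor with quadratic variance function. Conversely, every law with such a factor gives a model whose statistic no method can identify from one-shot episodes. Priors with a density and bounded support are never exceptional.

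## 1 INTRODUCTION

In-context learning (ICL) is often explained as inference about a latent task (Xie et al., 2022). Anonymous (2027) develops this view for classes that share an exponential family, and examines whether learned features recover its sufficient statistic. The recovery guarantee there (Theorem 12) assumes that the features reproduce the scores of known tasks exactly. Training does not supply those scores. It supplies a few examples from each task, and the optimal scores are then generally nonlinear in the statistic. This leaves a basic question:

*How many examples per class are needed before optimal prediction forces a learner to find the sufficient statistic?*

For encoders of width $d$, we show that the worst-case answer is exactly $2d$. With smooth heads it is exactly $2r$, where $r\le d$ is the number of values of $T$ that must be added to fill an open set. We then examine length $2r-1$, which is one-shot learning when $r=1$. Recovery can fail at this length only through families with quadratic variance function, such as the Gaussian, Poisson, gamma, multinomial and Wishart families.

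Earlier recovery theorems use an observed segment label or auxiliary variable (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020), or pairs with a prescribed conditional law (Zimmermann et al., 2021). For unlabeled groups, Vandermeulen and Scott (2019) show that a mixture of $d+1$ distributions is identified by $2d+1$ observations per group, and not by fewer. We use their counterexample, and show that the same count identifies a $d$-dimensional exponential family under priors with arbitrarily many components, including continuous priors.

Recently, Wehenkel et al. (2026) used Cauchy's functional equation to study pooled encoders trained to infer a supplied parameter. Sufficient conditions for affine identifiability of the closely related recognition-parametrised models appear in arXiv:2612.49199. Our first theorem follows this line. It combines a three-block argument (Anderson and Rubin, 1956; Allman et al., 2009) with the argument behind the Pitman–Koopman–Darmois theorem (Barndorff-Nielsen and Pedersen, 1968). With one example and one query there is no third block, and Cauchy's equation is unavailable. To our knowledge, the characterization of this case in Theorem 3 is new.

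## 2 PROBLEM SETUP

**Tasks.** The input space $\mathcal X$ is a path-connected, $\sigma$-compact metric space with a $\sigma$-finite reference measure of full support. A *model* consists of densities

$$p_\eta(x)=h(x)\exp\{\eta^\top T(x)-A(\eta)\}$$

and a prior $q$ on $\eta\in\mathbb R^d$. The functions $h>0$ and $T$ are continuous. Neither $T(\mathcal X)$ nor the support of $q$ lies in an affine hyperplane. Define

$$F_j(s)=\log\int\exp\{\eta^\top s-jA(\eta)\}\,q(d\eta).$$

We assume that $F_j$ is finite near every sum of $j$ values of $T$. This holds if $T(\mathcal X)$ is open, if $q$ has bounded support, or if $A$ is strongly convex.

A task has $K\ge2$ classes with parameters drawn independently from $q$. The context $C$ contains $n$ examples $X_{k,i}$ from each class, and the query label is uniform. With $S_k=\sum_iT(X_{k,i})$, the Bayes probabilities are

$$p_k(x\mid C)\propto\exp\{F_{n+1}(S_k+T(x))-F_n(S_k)\}.\tag{1}$$

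**Learners.** A *pooled predictor* of width $m$ applies softmax to the scores

$$\ell_k(x,C)=G\Big(\psi(x)+\sum_{i=1}^n\psi(X_{k,i})\Big)+b_k(C).\tag{2}$$

The encoder $\psi:\mathcal X\to\mathbb R^m$ is continuous. The head $G$ and the biases $b_k$ are arbitrary. The choice $G(s)=\|s\|^2/2$ gives a linear readout of the query features, as in prototypical networks (Snell et al., 2017).

We call the head *smooth* if it is $C^\infty$ on an open set containing its arguments. We call it *convex* if, in addition, that set is convex and $\nabla^2G\succ0$ there. The Bayes rule (1) is a pooled predictor of width $d$ with a convex head.

A predictor is *Bayes-optimal* if its probabilities equal (1) for all contexts and queries. For continuous scores, this is equivalent to attaining the Bayes cross-entropy. It *recovers* $T$ if $T=B\psi+b$ for some matrix $B$ and vector $b$.

Finally, the *sum index* $r(\psi)$ is the least $j\ge1$ such that the sums of $j$ values of $\psi$ have nonempty interior in their affine hull. Lemma 6 shows that $r(\psi)\le m$. We write $r=r(T)$. Thus $r=1$ when $T(\mathcal X)$ has interior, and $r=d$ when it is a smooth curve. For Gaussians on $\mathbb R^p$ with unknown mean and covariance, $r=p+1$.

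## 3 RECOVERY FOR EVERY PRIOR

**Theorem 1.** *Under the setup in Section 2, a Bayes-optimal pooled predictor recovers $T$ in each of the following cases.*

*(a) $n\ge r+r(\psi)$. In particular, $n\ge d+m$ suffices for any width and any head.*

*(b) $n\ge2r$, the width is at most $d$, and the head is smooth.*

The required length does not depend on the prior. It can be far too short to estimate any individual task accurately.

**Proposition 2.** *For all $1\le r\le d$, there are two models of dimension $d$ and sum index $r$ whose statistics are not affinely related, but whose episodes have the same law for every $n\le2r-1$.*

The Bayes rule of either model is optimal for the other, so the thresholds $2r$ and $2d$ are exact at width $d$. Because the data laws coincide, no other architecture or objective can lower them.

## 4 RECOVERY FROM ONE EXAMPLE PER CLASS

Failure at length $2r-1$ occurs in a familiar model. Let $X$ be exponential with a $\mathrm{Gamma}(a,1)$ prior on its rate, so that $T(x)=x$. Put $\psi(x)=1/(x+\tfrac12)$. Two observations from one class have density proportional to

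$$(1+x+y)^{-a-2}=\psi(x)^{a+2}\psi(y)^{a+2}\{\psi(x)+\psi(y)\}^{-a-2}.$$

The last factor is a Laplace transform. The same pairs therefore arise from an exponential family with statistic $\psi$, and one-shot data cannot distinguish $T$ from $\psi$. The following definition isolates the cause.

An analytic function $f$ has *quadratic variance* if $\nabla^2f\succ0$ and the entries of $\nabla^2f$ are polynomials of degree at most two in $\nabla f$. In one dimension, the cumulant generating functions with this property are those of the Gaussian, Poisson, gamma, binomial, negative binomial and generalized hyperbolic secant families, up to affine maps (Morris, 1982). Multivariate examples include the multinomial and Wishart families (see Casalis, 1996).

**Definition.** Let $\pi$ be a law on $\mathbb R^d$ that is not carried by a hyperplane and has a finite Laplace transform near zero. It has a *quadratic factor* if, in some affine coordinates $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{d-k}$ with $1\le k\le d$,

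$$\log\mathbb E_\pi\big[e^{s^\top\xi}\mid\zeta\big]=\sigma(\zeta)f(s)\quad\text{almost surely, for }s\text{ near }0,\tag{3}$$

where $\sigma$ is affine and $f$ has quadratic variance.

For example, $\xi$ may be Gaussian with variance $\sigma(\zeta)$, or binomial with $\sigma(\zeta)$ trials. The law of $\zeta$ is otherwise unrestricted. Exponential tilting preserves the property (Appendix A.4). Hence, among the posteriors given a fixed number of observations, either all have it or none does.

**Theorem 3.** *Consider the setup in Section 2.*

*(a) Let $n=2r-1$. Suppose the posterior of $\eta$ given $2r$ observations from one class has no quadratic factor. Then every Bayes-optimal pooled predictor with width at most $d$ and a smooth head recovers $T$.*

*(b) Conversely, let $\pi$ have a quadratic factor. There is a model with $r=1$ whose two-observation posteriors are exponential tilts of $\pi$, and a second model of dimension $d$ with the same law of one-shot episodes, such that the two statistics are not affinely related.*

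Thus, when $r=1$, the absence of a quadratic factor is exactly the condition on the posterior family that guarantees one-shot recovery. No independence between the coordinates of $\eta$ or $T$ is needed.

The proof compares the learned head with the Bayes head in posterior-mean coordinates. Their Hessians can differ only by a linear term. A nonzero term generates symmetries of the pair density, and a theorem of Cartan and Kobayashi–Nagano lets us find a dilation among the symmetries. Invariance under this dilation forces the form (3).

A particular model with a quadratic factor can still be identifiable, because the competing statistic may exist on only part of the input space. The next result includes two such cases.

**Corollary 4.** *Consider a Bayes-optimal pooled predictor of width $d$. It recovers $T$ in each of the following cases.*

*(a) $n=2r-1$, the head is smooth, and $q$ has a density and bounded support.*

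*(b) $n=1$, the head is convex, $T(\mathcal X)=\mathbb R^d$, and the support of $q$ has convex hull $\mathbb R^d$.*

*(c) $n=1$, the head is convex, and $T(\mathcal X)=\psi(\mathcal X)=\mathbb R^d$. The prior is arbitrary.*

Part (c) covers the usual nonlinear mixing model. If $T$ is an unknown homeomorphism of $\mathbb R^d$, the law of same-class pairs determines it, among such maps, up to an affine transformation. The base density and nondegenerate prior can both be unknown.

## 5 CONSEQUENCES FOR TRAINING

**Proposition 5.** *Fix $n$. Let pooled predictors be indexed by a compact metric space, with encoders and scores jointly continuous in the index and the inputs. Suppose their log losses have an integrable envelope, one of them is Bayes-optimal, and Theorem 1, Theorem 3(a) or Corollary 4 applies to each Bayes-optimal member. Let $\widehat\psi_M$ be the encoder of a minimizer of the cross-entropy on $M$ independent episodes. Then, almost surely, for every compact $\mathcal K\subset\mathcal X$,*

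$$\inf_{B,b}\ \sup_{x\in\mathcal K}\|T(x)-B\widehat\psi_M(x)-b\|\longrightarrow0\qquad(M\to\infty).$$

More tasks can therefore replace longer contexts. The five polynomial statistics in Section 7.5 of Anonymous (2027) have $r=3$. At width five with a smooth head, six examples per class suffice for every prior in our setup, and five suffice for bounded priors with a density. That experiment uses dependent class parameters and a linear readout, so our results do not cover it directly. They also concern global minimizers and give no rate or guarantee for gradient descent.

# Supplementary Materials

## A PROOFS

Write $N=n+1$ and $F=F_N$. For a tuple $\mathbf x$, put $S_T(\mathbf x)=\sum_iT(x_i)$, and define $S_\psi$ and $S_a$ likewise.

We use standard facts about the log-Laplace transform of a measure not carried by a hyperplane (Barndorff-Nielsen, 1978). On the interior of its domain it is analytic, has positive definite Hessian, and has injective gradient. If it is finite everywhere, its gradient maps onto the interior of the convex hull of the support.

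### A.1 Sums of encoded examples

The first lemma is known (see Banakh et al., 2019). We include a short proof.

**Lemma 6.** *Every continuous $\psi:\mathcal X\to\mathbb R^m$ has $r(\psi)\le m$. Some compact $\mathcal K\subset\mathcal X^{r(\psi)}$ has an image $S_\psi(\mathcal K)$ with interior in the affine hull of the sums.*

*Proof.* The constant case is trivial. Otherwise, we may assume that $\psi(\mathcal X)$ contains $0$ and a basis $e_1,\dots,e_m$. Choose paths $\gamma_j:[0,1]\to\psi(\mathcal X)$ from $0$ to $e_j$, and extend them by $\gamma_j(t+1)=\gamma_j(t)+e_j$. The map $t\mapsto\sum_j\gamma_j(t_j)$ is a bounded continuous perturbation of a linear isomorphism, so it is onto by Brouwer's theorem. Countably many translates of the compact set $\sum_j\gamma_j([0,1])$ therefore cover $\mathbb R^m$. By Baire's theorem this set has interior. The second claim follows from Baire's theorem and $\sigma$-compactness. □

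**Lemma 7.** *For a Bayes-optimal pooled predictor, there is a function $a:\mathcal X\to\mathbb R$ such that*

$$F(S_T(\mathbf x))=G(S_\psi(\mathbf x))+S_a(\mathbf x),\qquad\mathbf x\in\mathcal X^N.\tag{4}$$

*On tuples of any fixed length $j\le N-r$, the value of $S_\psi$ determines the value of $S_T$.*

*Proof.* Let $\rho=F\circ S_T-G\circ S_\psi$. Comparing the log odds of two classes in (1) and (2) shows that $\rho(\mathbf y,x)-\rho(\mathbf y',x)$ does not depend on $x$, for all $\mathbf y,\mathbf y'\in\mathcal X^n$. Fix $\mathbf y'$ and set $a(x)=\rho(\mathbf y',x)$. The symmetric function $\rho-S_a$ does not depend on its last argument, so it is constant. Absorbing the constant into $a$ gives (4).

Suppose two $j$-tuples have equal $\psi$-sums and have $T$-sums $s,s'$. Append the same $N-j\ge r$ points to both. By (4), $F(s+t)-F(s'+t)$ is constant for $t$ in a set with interior. Injectivity of $\nabla F$ gives $s=s'$. □

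### A.2 Proof of Theorem 1

*Proof of (a).* We may assume that $\psi(\mathcal X)$ affinely spans $\mathbb R^m$. Put $j=r(\psi)$, so that $j+1\le N-r$. By Lemma 7, $S_T=v(S_\psi)$ on $\mathcal X^j$ for some function $v$. On the set $S_\psi(\mathcal K)$ from Lemma 6, $v$ has compact graph. It is therefore continuous on some ball $U$.

Let $\delta=\psi(x')-\psi(x)$. Applying Lemma 7 to $(j+1)$-tuples gives

$$v(s+\delta)-v(s)=T(x')-T(x)\qquad\text{whenever }s,s+\delta\in U.\tag{5}$$

For every $\varepsilon>0$, the differences $\delta$ of norm below $\varepsilon$ span $\mathbb R^m$. Otherwise a nonzero linear functional would be locally constant, and hence constant, on the connected set $\psi(\mathcal X)$. Choose a basis of such differences. By rounding coordinates in this basis, any segment can be followed within distance $m\varepsilon$ using steps equal to these differences or their negatives.

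Mollify $v$ on a smaller ball. By (5), the Jacobian of the mollified function is unchanged by these steps. Letting $\varepsilon\to0$ shows that it is constant. Hence $v$ is affine on the smaller ball, with linear part $B$. Equation (5) now shows that $T-B\psi$ is locally constant on $\mathcal X$, so it is constant. □

Part (b) follows from (a) and the next lemma, which gives $r(\psi)\le r$.

**Lemma 8.** *Suppose (4) holds with $N\ge2r$, $m\le d$ and a smooth head. Then $m=d$. There are a ball $U$ and a smooth diffeomorphism $u$ from $U$ onto an open set such that each $(s,u(s))$ equals $(S_T(\mathbf x),S_\psi(\mathbf x))$ for some $\mathbf x\in\mathcal X^r$.*

*Proof.* Fix $N-2r$ of the points and absorb their sums into $F$ and $G$. Take a compact $\mathcal K\subset\mathcal X^r$ such that $S_T(\mathcal K)$ contains a ball $U_0$ centered at $s_0$. Choose $t_0,\dots,t_d\in U_0$ for which the vectors $\nabla F(s_0+t_l)$ are affinely independent. After shrinking $U_0$, the map

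$$\Lambda(s)=\big(F(s+t_l)-F(s+t_0)\big)_{l=1}^d$$

is a diffeomorphism on $U_0$. Taking the same differences in (4) gives $\Lambda\circ S_T=\widetilde\Lambda\circ S_\psi$ on $\mathcal X^r$, where $\widetilde\Lambda$ is smooth on an open subset of $\mathbb R^m$.

By Sard's theorem, the critical values of $\widetilde\Lambda$ on $S_\psi(\mathcal K)$ form a compact null set. Choose a closed ball $U_1\subset U_0$ whose image under $\Lambda$ avoids this set. The derivative of $\widetilde\Lambda$ is onto at the corresponding points, which forces $m=d$.

The set $\mathcal K\cap S_T^{-1}(U_1)$ is a finite union of compact pieces, on each of which $S_\psi$ stays in an open set where $\widetilde\Lambda$ is a diffeomorphism. The image of one piece under $S_T$ contains a ball $U$. Take $u=\widetilde\Lambda^{-1}\circ\Lambda$ there. □

### A.3 Proof of Proposition 2

*Proof.* We adapt the moment-matching example of Vandermeulen and Scott (2019). On $[-1,1]$, consider the densities $g_c(x)=(1+cx)/2$. Fix $0<c_0<\dots<c_{2r+1}<1$. The divided-difference weights $1/\prod_{l\ne j}(c_j-c_l)$ alternate in sign and annihilate polynomials of degree at most $2r$. They define two priors, on the even and odd indices, with equal moments through order $2r$. Since $\prod_{i\le2r}g_c(x_i)$ is a polynomial of degree at most $2r$ in $c$, these priors give the same law to $2r$ observations.

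The first mixture is a model with $h=g_{c_0}$, statistic $T=(\log(g_{c_{2j}}/g_{c_0}))_{j=1}^r$, and prior supported on $\{0,e_1,\dots,e_r\}$. The odd indices give the second model. The functions $1,\log g_{c_0},\dots,\log g_{c_{2r+1}}$ are linearly independent, because the derivatives of the logarithms have distinct poles. Both statistics therefore span $\mathbb R^r$, and they are not affinely related.

Each statistic traces a smooth curve, so its sum index is $r$ by Sard's theorem and Lemma 6. For $d>r$, append the same independent $(d-r)$-dimensional Gaussian location model with a Gaussian prior to both. □

### A.4 Proof of Theorem 3(a)

**A result on Lie algebras.** We use the following consequence of the classification of Cartan and Kobayashi–Nagano, stated as Theorem 1.1 in Fu and Hwang (2012).

*Let $\mathfrak g\subset\mathfrak{gl}(E)$ be a complex Lie algebra acting irreducibly on a finite-dimensional space $E$. Suppose a nonzero symmetric bilinear map $\beta:E\times E\to E$ has $\beta(x,\cdot)\in\mathfrak g$ for every $x$. Then $\mathfrak g$ contains the identity, or it equals $\mathfrak{sl}(E)$ or $\mathfrak{sp}(E)$ with $\dim E\ge2$.*

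The other algebras in that classification are $\mathfrak{gl}$, $\mathfrak{csp}$ and the isotropy algebras of irreducible Hermitian symmetric spaces. All of them contain the scalars.

**Mean coordinates.** Call a smooth function $f$ *standardized* if $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Near zero, use the coordinates $z=\nabla f(s)$ and $w=\nabla f(t)$, and define

$$V(z)=\nabla^2f(s),\qquad R(z,w)=f(s+t)-f(s)-f(t).$$

The function $R$ is a real analogue of the diastasis of Calabi (1953). Write $\partial_x$ for a directional derivative, and set $\Gamma_x=\partial_xV(0)$ and $Q(z)=\nabla_w^2R(z,0)$. Symmetry of $\nabla^3f$ gives $\Gamma_xy=\Gamma_yx$ and, more generally,

$$\big(\partial_{V(z)x}V(z)\big)y=\big(\partial_{V(z)y}V(z)\big)x.\tag{6}$$

The chain rule gives $V(z)\nabla_zR=\nabla f(s+t)-z$, and likewise for $w$. Hence

$$V(z)\nabla_zR-V(w)\nabla_wR=w-z.\tag{7}$$

It also gives $R=\langle z,w\rangle+\frac12\langle w,Q(z)w\rangle+O(\|w\|^3)$. Comparing the terms linear in $w$ in (7) yields

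$$V(z)=I+\Gamma_z+Q(z),\qquad\text{so that }Q(z)=O(\|z\|^2).\tag{8}$$

*Proof of Theorem 3(a).* Let $N=2r$, and suppose the predictor does not recover $T$. We construct a quadratic factor.

**Step 1: the Hessians differ by a linear term.** Take $u$ and $U$ from Lemma 8. Apply invertible affine maps to $T$ and $\psi$, and subtract affine functions from $F$ and $G$, absorbing them into $a$. We may then assume that $0\in U$, $u(0)=0$, $Du(0)=I$, $G(0)=0$, $\nabla G(0)=0$, and that $F$ is standardized. Now $F$ is the cumulant generating function of an affine image $\pi$ of one posterior.

For each $t\in U$, choose a tuple realizing $(t,u(t))$ and let $\alpha(t)$ be its $a$-sum. Equation (4) becomes

$$F(S_T(\mathbf x)+t)=G(S_\psi(\mathbf x)+u(t))+S_a(\mathbf x)+\alpha(t),\qquad\mathbf x\in\mathcal X^r,\ t\in U.\tag{9}$$

Taking $\mathbf x$ to be the tuple chosen for $0$ gives $\alpha=F-G\circ u$. Differentiating (9) at $t=0$ gives

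$$z:=\nabla F(S_T(\mathbf x))=\nabla G(S_\psi(\mathbf x)).\tag{10}$$

In particular, $\nabla F=(\nabla G)\circ u$ on $U$. Thus $G$ is standardized and $\nabla^2\alpha(0)=0$. A second differentiation of (9) gives

$$\nabla^2G(S_\psi(\mathbf x))=\nabla^2F(S_T(\mathbf x))+\Delta_z,\qquad\Delta_z=-\sum_iz_i\nabla^2u_i(0).\tag{11}$$

Let $V,R,\Gamma,Q$ refer to $F$. By (9)–(11), $G$ has the same function $R$, and its Hessian in mean coordinates is $V(z)+\Delta_z$. Subtracting the two versions of (7) gives $\Delta_z\nabla_zR=\Delta_w\nabla_wR$. The lowest-order terms show that $\Delta_zw=\Delta_wz$. Therefore the trilinear form $\langle\Delta_xy,v\rangle$ is fully symmetric, and every matrix $L=\Delta_y$ satisfies

$$\langle Lz,\nabla_zR\rangle=\langle L^\top w,\nabla_wR\rangle.\tag{12}$$

We claim that $\Delta\ne0$. Otherwise, differentiating $\nabla F=(\nabla G)\circ u$ gives $Du=I$ near zero, so $u(t)=t$ and $\alpha(t)=0$ there. By (9), $\nabla F(S_T(\mathbf x)+t)=\nabla G(S_\psi(\mathbf x)+t)$ for small $t$. For $\mathbf x'$ near $\mathbf x$, take $t=S_\psi(\mathbf x')-S_\psi(\mathbf x)$. Equation (10) and injectivity of $\nabla F$ give $S_T(\mathbf x')=S_T(\mathbf x)+t$. Hence $S_T-S_\psi$ is locally constant and $T-\psi$ is constant, contrary to our assumption.

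**Step 2: $R$ is invariant under a dilation.** The matrices satisfying (12) form a Lie algebra, since (12) says that the vector field $(Lz,-L^\top w)$ annihilates $R$.

Let $Z=\{y:\Delta_y=0\}$, which is also the common kernel of the matrices $\Delta_x$. Decompose $W=Z^\perp\ne0$ into orthogonal minimal invariant subspaces $W_j$ of these symmetric matrices. For $x\in W_j$ and $y\in W_l$ with $l\ne j$, we have $\Delta_xy=\Delta_yx\in W_j\cap W_l=0$. Thus the Lie algebra $\mathfrak g_j$ generated by $\{\Delta_x:x\in W_j\}$ vanishes on $W_j^\perp$ and is irreducible on $W_j$. By minimality, the vectors $\Delta_xy$ with $x,y\in W_j$ span $W_j$.

Suppose $J:W_j\to W_j$ commutes with $\mathfrak g_j$. Then $\Delta_xJy=J\Delta_xy=\Delta_yJx$, so $J$ can be moved between any two arguments of the symmetric trilinear form. This gives $\langle J\Delta_xy,v\rangle=\langle\Delta_xy,Jv\rangle$. Hence $J$ is symmetric, and it is scalar by minimality. It follows that the complexified action is irreducible, since the orthogonal projection onto a complex invariant subspace would commute with every $\Delta_x$.

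Apply the quoted theorem to $\mathfrak g_j\otimes\mathbb C$ with $\beta(x,y)=\Delta_xy$. We claim that the orthogonal projection onto $W_j$ satisfies (12). This is immediate if the algebra contains the identity. In the other two cases, let $z_j,w_j$ be the components in $W_j$. By linearity of (12) in $L$ and by continuity, it suffices to find, whenever $\langle z_j,w_j\rangle\ne0$, an element with $Lz_j=z_j$ and $L^\top w_j=w_j$.

- For $\mathfrak{sl}$, let $L$ act as $1$ on $z_j$ and as $-1/(\dim W_j-1)$ on $w_j^\perp$.
- For $\mathfrak{sp}$ with form $\Omega$, write $\langle w_j,\cdot\rangle=\Omega(v,\cdot)$. Let $L$ act as $1$ on $z_j$, as $-1$ on $v$, and as $0$ on their symplectic complement.

Summing over $j$, the projection $P$ onto $W$ satisfies (12). For $g=e^{\tau P}$ and small $\tau$, this gives $R(gz,g^{-1}w)=R(z,w)$. Differentiating twice in $w$ gives

$$Q(gz)=gQ(z)g.\tag{13}$$

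**Step 3: the directions in $Z$ act by scalars.** Let $y\in Z$. Subtracting (6) for $V$ from (6) for $V+\Delta$ gives

$$\big(\partial_{\Delta_zx}V(z)\big)y=\Delta_xV(z)y.$$

The terms linear in $z$ give $\Gamma_y\Delta_x=\Delta_x\Gamma_y$. Thus $\Gamma_y$ preserves $Z$ and each $W_j$. By Step 2, it acts on $W_j$ as a scalar $\langle\omega_j,y\rangle$, for some $\omega_j\in Z$.

From now on, subscripts $1$ and $2$ denote blocks in $W\oplus Z$. By (13) and analyticity, the blocks $Q_{11},Q_{12},Q_{22}$ are homogeneous in $z_1$ of degrees $2,1,0$. In particular, $Q_{12}(z_1,0)=0$, because it is both linear and $O(\|z_1\|^2)$. Equation (8) now gives three facts:

- $V_{22}$ depends only on $z_2$.
- $V_{12}(z_1,0)y=\Gamma_yz_1$ for $y\in Z$.
- $V_{11}(z_1,0)$ is a polynomial of degree at most two.

**Step 4: integration.** The first fact describes a cut in the sense of Barndorff-Nielsen and Koudou (1995). Put $\Phi(s_2)=F(0,s_2)$ and $H(s_1)=(\nabla\Phi)^{-1}(\nabla_2F(s_1,0))$. The curves $\nabla_2F(s_1,\tau s_2)$ and $\nabla\Phi(H(s_1)+\tau s_2)$ both solve $\dot z_2=V_{22}(z_2)s_2$ with the same initial value. They coincide, so near zero

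$$F(s_1,s_2)=\kappa(s_1)+\Phi(s_2+H(s_1))\tag{14}$$

for an analytic function $\kappa$.

At $s_2=-H(s_1)$ we have $z=(\nabla\kappa(s_1),0)$, $V_{12}=DH^\top$ and $V_{11}=\nabla^2\kappa+DH^\top DH$. The other two facts show that $\kappa$ is standardized with quadratic variance, and that

$$\nabla\langle y,H\rangle=\Gamma_y\nabla\kappa,\qquad y\in Z.$$

Differentiating shows that $\Gamma_y\nabla^2\kappa$ is symmetric, so $\nabla^2\kappa$ commutes with every $\Gamma_y|_W$. It is therefore block diagonal with respect to the spaces $E_\omega=\bigoplus_{j:\omega_j=\omega}W_j$. Consequently

$$\kappa=\sum_\omega f_\omega,\qquad H=\sum_\omega f_\omega\,\omega,$$

where $f_\omega$ is a standardized function on $E_\omega$ with quadratic variance. Fix one $\omega$, write $f=f_\omega$, and use coordinates $(s,t)\in E_\omega\oplus E_\omega^\perp$. Equation (14) becomes

$$F(s,t)=f(s)+F(0,t+f(s)\omega).$$

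For $(\xi,\zeta)\sim\pi$ and $\sigma(\zeta)=1+\langle\omega,\zeta\rangle$, this says that

$$\mathbb E\,e^{\langle s,\xi\rangle+\langle t,\zeta\rangle}=\mathbb E\,e^{\sigma(\zeta)f(s)+\langle t,\zeta\rangle}.$$

Uniqueness of Laplace transforms in $t$ gives (3) for small rational $s$, and continuity gives it for all small $s$. Thus $\pi$ has a quadratic factor.

**Step 5: other posteriors.** Any other posterior is a tilt of $\pi$ by a point $(s_0,t_0)$ in the interior of the domain of $F$. For almost every $\zeta$, the conditional cumulant generating function is finite and analytic on the projection of that open convex set. Hence $f$, its quadratic variance identity and (3) extend there. The tilted law satisfies (3) with $f(s_0+s)-f(s_0)$ in place of $f(s)$. □

### A.5 Proof of Theorem 3(b)

The next lemma restates the orthogonality property of quadratic families (Morris, 1982; Pommeret, 1996).

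**Lemma 9.** *If $f$ is standardized and has quadratic variance, every monomial in the Taylor series of $R$ has the same degree in $z$ as in $w$.*

*Proof.* For a multi-index $\gamma$, express $M_\gamma=e^{-f(t)}\partial^\gamma e^{f(t)}$ in terms of $w$. The recursion

$$M_{\gamma+e_i}=w_iM_\gamma+\langle V(w)e_i,\nabla M_\gamma\rangle$$

shows that $M_\gamma$ is a polynomial of degree at most $|\gamma|$. Now $e^R=e^{-f(s)}\sum_\gamma M_\gamma(w)s^\gamma/\gamma!$ and $s=O(\|z\|)$. In each monomial of $e^R$, the degree in $w$ is therefore at most the degree in $z$. Symmetry gives equality, and taking logarithms preserves it. □

*Proof of Theorem 3(b).* Let $\pi$ satisfy (3). Convexity gives $\sigma\ge0$ almost surely, and nondegeneracy gives $\mathbb E\sigma>0$. If $f$ is not a quadratic polynomial, tilt $\pi$ slightly so that $\nabla^3f(0)\ne0$. Replacing $\xi$ by $\nabla^2f(0)^{-1/2}\{\xi-\sigma(\zeta)\nabla f(0)\}$ makes $f$ standardized.

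We first find $\widetilde f$, a function $\beta$ and a nonaffine local diffeomorphism $v$ such that

$$f(s+t)=\widetilde f(v(s)+v(t))+\beta(s)+\beta(t).\tag{15}$$

- If $f(s)=\|s\|^2/2$, take $\widetilde f(s)=\sum_i(e^{s_i}-1)$ and $v_i(s)=\log(1+s_i)$. Both sides of (15) then have cross term $\langle s,t\rangle$.
- Otherwise, take $\widetilde f(s)=f(-s)$ and $v(s)=-(\nabla f)^{-1}(-\nabla f(s))$. Lemma 9 gives $R(-z,-w)=R(z,w)$, which is (15). The map $v(s)=s+\Gamma_ss+O(\|s\|^3)$ is not affine.

In both cases $\sigma(\zeta)\widetilde f$ is a conditional cumulant generating function, of independent Poisson variables or of $-\xi$. Let $\widetilde\pi$ have this conditional law and the same law of $\zeta$ as $\pi$. Write $\sigma(\zeta)=\sigma_0+\langle\omega,\zeta\rangle$, and let $\Phi$ be the cumulant generating function of $\zeta$. That of $\pi$ is

$$F(s)=\sigma_0f(s_1)+\Phi(s_2+f(s_1)\omega),$$

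and $\widetilde F$ has the same form with $\widetilde f$. Put $u(s)=(v(s_1),s_2+\beta(s_1)\omega)$. By (15),

$$F(s+t)=\widetilde F(u(s)+u(t))+\sigma_0\beta(s_1)+\sigma_0\beta(t_1).$$

Let $\mathcal X$ be a sufficiently small open ball around zero. Define two models by

$$T(x)=x,\quad h=1,\quad q\propto e^{2A}\pi;\qquad\qquad\widetilde T=u,\quad\widetilde h(x)=e^{\sigma_0\beta(x_1)},\quad\widetilde q\propto e^{2\widetilde A}\widetilde\pi.$$

By Tonelli's theorem, both priors have the finite normalizing constant $\iint_{\mathcal X^2}e^{F(x+y)}\,dx\,dy$, and both pair densities are proportional to $e^{F(x+y)}$. Both priors are nondegenerate and both statistics have open range. Since classes are independent, the one-shot episodes have the same law. □

### A.6 Proof of Corollary 4

**Lemma 10.** *A law with bounded support whose cumulant generating function $f$ has quadratic variance has an atom.*

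*Proof.* Let $\mathcal M$ be the interior of the convex hull of the support. Let $P_z$ be the tilt with mean $z\in\mathcal M$, whose covariance is a polynomial $V(z)$. Translate an extreme point of $\overline{\mathcal M}$ to zero. As $z\to0$, $P_z$ converges weakly to $\delta_0$, so $V(0)=0$. Write $V=V_1+V_2$ for the linear and quadratic parts. Then $V_1(z)=\lim_{t\downarrow0}V(tz)/t\succeq0$ on $\mathcal M$.

Suppose $y^\top V_1(z_0)y=0$ for some $z_0\in\mathcal M$ and $y\ne0$. A nonnegative linear function that vanishes at an interior point is zero, so $V_1(z)y=0$ on $\mathcal M$. The equation $\dot z=V(z)y$ is then homogeneous of degree two. Its solutions in $\mathcal M$ are the curves $\nabla f(s+\tau y)$. Along each of them, $\langle y,z\rangle$ sweeps the whole bounded interval $\langle y,\mathcal M\rangle$. But if $z(\tau)$ is a solution, so is $z(\tau/2)/2$, and it sweeps an interval half as long. This contradiction shows that $V_1(z_0)\succ0$.

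It follows that $V(tz_0)=t\{(1-t)V_1(z_0)+tV(z_0)\}\succeq ctI$ for $0<t\le1$ and some $c>0$. The KL divergence of $P_z$ from the original law has Hessian $V(z)^{-1}$ in $z$. Along $z=tz_0$ its second derivative is $O(1/t)$, so it stays bounded as $t\downarrow0$. By lower semicontinuity, $\delta_0$ has finite divergence from the original law. Hence zero is an atom. □

*Proof of (a).* The posterior has a density and bounded support. So do its conditional laws of $\xi$ given $\zeta$, in any affine coordinates. Lemma 10 rules out (3), and Theorem 3(a) applies. □

**Lemma 11.** *Let $f:\mathbb R^k\to\mathbb R$ be standardized with quadratic variance. If $\nabla f$ is onto $\mathbb R^k$, then $V=I$.*

*Proof.* Here $R$ is analytic on $\mathbb R^k\times\mathbb R^k$, and $Q$ is homogeneous of degree two by (8). Use Lemma 9 to select the terms of (7) whose degree in $w$ exceeds their degree in $z$ by one. Together with Euler's identity, this gives

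$$\nabla_zR-Q(w)\nabla_wR=w,\qquad\langle z,\nabla_zR\rangle=\langle w,\nabla_wR\rangle.\tag{16}$$

Both identities hold everywhere by analyticity.

Symmetry of $R$ gives $\langle w,Q(z)w\rangle=\langle z,Q(w)z\rangle$, so the quartic $\langle z,Q(z)z\rangle$ has gradient $4Q(z)z$. If it is nonzero, an extremum on the sphere gives a unit vector $e$ with $Q(e)e=\lambda e$ and $\lambda\ne0$. At $(z,w)=(e/\lambda,e)$, the first identity in (16) gives $\langle e,\nabla_zR\rangle-\lambda\langle e,\nabla_wR\rangle=1$. The second says that this quantity is zero. Hence $Q(z)z=0$ for all $z$.

Differentiating gives $(\partial_vQ(z))z=-Q(z)v$. The highest-degree terms of (6), evaluated at $y=z$, give $(\partial_{Q(z)x}Q(z))z=0$. Thus $Q(z)^2=0$, and $Q=0$ by symmetry. Finally, $I+\Gamma_z\succ0$ for all $z$ forces $\Gamma=0$. □

*Proof of (b) and (c).* Suppose recovery fails, and use the notation of Appendix A.4, where $\Delta\ne0$. Now $F$ is finite everywhere. Put $\mathcal M=\nabla F(\mathbb R^d)$ and $\mathcal M_0=\{z_1:(z_1,0)\in\mathcal M\}$.

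Extend the function in (14) by $\kappa(s_1)=\min_{s_2}F(s_1,s_2)$. The minimum is attained because $\pi$ is centered and nondegenerate. The function $\kappa$ is analytic, and its gradient maps $W$ onto $\mathcal M_0$. Its Hessian is the Schur complement $V_\kappa(z_1)$ of $V(z_1,0)$, which is a polynomial of degree at most two by analytic continuation. By (11) and convexity of the head,

$$V_\kappa(z_1)+\Delta_{z_1}|_W\succ0,\qquad z_1\in\mathcal M_0.$$

If $\mathcal M_0=W$, Lemma 11 gives $V_\kappa=I$. The inequality then forces $\Delta=0$, a contradiction. In case (b), $\mathcal M=\mathbb R^d$, so we are done.

In case (c), (10) shows that $\nabla G$ also maps $\mathbb R^d$ onto $\mathcal M$. For $y\in Z$, the curves $\nabla F(T(x)+\tau y)$ and $\nabla G(\psi(x)+\tau y)$ both solve $\dot z=V(z)y$, so they coincide. Therefore $\widetilde\kappa(s_1)=\min_{s_2}G(s_1,s_2)$ is attained for every $s_1$. Its gradient maps $W$ onto $\mathcal M_0$, and its Hessian in mean coordinates is $V_\kappa+\Delta$.

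For $y\in W$, the polynomial vector fields $V_\kappa(z_1)y$ and $V_\kappa(z_1)y+\Delta_yz_1$ have integral curves $\nabla\kappa(s_1+\tau y)$ and $\nabla\widetilde\kappa(s_1+\tau y)$. Both flows preserve $\mathcal M_0$ for all real times. By the Lie–Trotter formula, the flow $e^{\tau\Delta_y}$ of their difference maps $\mathcal M_0$ into its closure. Since $\mathcal M_0$ is a neighborhood of zero, its closure contains every eigenline of $\Delta_y$ with nonzero eigenvalue. These lines span $W$ as $y$ varies. Convexity gives $\mathcal M_0=W$, which completes the proof. □

### A.7 Proof of Proposition 5

*Proof.* Compactness, continuity and the integrable envelope give a uniform strong law for the cross-entropy. Almost surely, every limit point of the empirical minimizers therefore attains the Bayes cross-entropy. Its probabilities equal (1) almost everywhere, and hence everywhere by continuity and full support. Its encoder $\psi$ thus satisfies $T=B\psi+b$. Along any subsequence converging to that limit point, $\widehat\psi_M\to\psi$ uniformly on compact sets. Every subsequence has a further subsequence of this kind, which proves the claim. □
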